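# UNEQUAL REVIEWERS, UNBURDENED AREA CHAIRS: WHY SOME AI DRAFTS SHOULD BE LEFT UNEDITED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Errors shared by AI-drafted reviews can increase the work an Area Chair (AC) needs to assess a paper. A recent Bayesian model determines how much human judgment prevents this when all reviewers contribute equally. We ask who should contribute it. We prove a sharp lower bound on the average human input of a panel that never increases AC workload. The panels attaining it have two tiers: some reviewers leave their drafts unedited, and the rest edit at one common level. The improvement over equal input is unbounded. If a draft is known only to be at least as accurate as the mean of $m$ human reports, a large panel can place total weight $(3\sqrt3/4+o(1))\,m^{3/2}$ on its drafts, and no more. Equal input, a fixed minimum input, or an AC who only averages each limits this weight to $O(m)$. For $m=1$ and $K\ge3$ reviewers, the least average input is exactly $(K-1)/(K+2)$, against $(K-1)/(K+1)$ under equal input.

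## 1 INTRODUCTION

Reviewers who start from AI drafts inherit an error that averaging cannot remove. Anonymous (2026) shows that this error can raise the AC's verification cost even when every report becomes more accurate. That paper also finds the least weight on independent human judgment that rules out an increase. The weight may vary across attributes of the submission, but it is the same for every reviewer.

Equal weights hide the shared error. Each report contains the same multiple of it, so disagreement among reviewers says nothing about it. With unequal weights, disagreement becomes a measurement of that error. This suggests a design question:

*How should human judgment be divided among reviewers so that the least of it is needed to protect the AC?*

Consider three reviewers and one attribute. Human error has variance 63, while a draft has shared error variance 44 and reviewer-specific variance 1. The human-only panel has variance 21. Matching it with equal weights requires $5/14$ from each reviewer, or $15/14$ in total. Now assign weights $(0,\tfrac14,\tfrac14)$, which total $1/2$. The AC can add the two edited reports and subtract the unedited one. The error variance is
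$$
\tfrac14\cdot44+2\left(\tfrac1{16}\cdot63+\tfrac9{16}\cdot 1\right)+1=21 .
$$
We prove that no allocation does this with less input. Moreover, raising the first reviewer's weight from $0$ to $1/4$ improves that report's variance from 45 to 29.25 but worsens the panel's from 21 to 26.25. Adding human judgment can therefore produce a better review and a busier AC.

We establish two main results. For known error covariances, unequal input multiplies the tolerable excess error by an explicit factor, and no allocation achieves a larger one (Section 3). For unknown covariances, tolerable reliance on AI grows as the $3/2$ power of draft precision, whereas under equal input it grows linearly (Section 4). The closed-form bounds are attained when the prescribed tier sizes are integers. For other panel sizes we give constructions that match them asymptotically.

### 1.1 RELATED WORK

**AI-assisted peer review.** Our model, workload criterion and equal-input benchmark come from Anonymous (2026). The closest design result is that of Gans (2026), who shows that giving an AI report to one of two reviewers can be better than giving it to both or neither. The idea that asymmetry can help is thus already present there. We optimize over all degrees of reliance in panels of any size, and show that all-or-nothing assignments cannot reach the optimal rate. Tan et al. (2026) choose which attributes to send to humans. Kim et al. (2026) and Kohli (2026) measure redundancy in AI panels.

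**Combining dependent judgments.** Negative weights on correlated sources are classical (Winkler, 1981), as is the ceiling that dependence places on precision (Clemen & Winkler, 1985). Lamberson & Page (2012) and Davis-Stober et al. (2015) optimize the mix of given forecaster types. Palley & Soll (2019) study crowds in which some members report only shared information and others blend it with private information, and they correct the mean using peer predictions. That structure resembles our two tiers. It is an assumption in their model, and here it is the solution of a budgeted design problem.

**Experimental design and correction of AI predictions.** Subtracting a correlated measurement is the control-variate idea, also used in prediction-powered inference (Angelopoulos et al., 2023). Optimal designs with few support points go back to Elfving (1952). Our contributions are the sharp input thresholds, the panels attaining them, and the $3/2$ law.

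## 2 MODEL FORMULATION

A paper has attributes $x\sim\mathcal N(m_0,\Lambda)$ in $\mathbb R^d$, with $\Lambda\succ0$, and quality $\theta^\top x$. Reviewer $j\in\{1,\dots,K\}$ blends a draft $x+b+\zeta_j$ with a human assessment $x+\epsilon_j$ and reports
$$
Y_j=x+(I-E_j)(b+\zeta_j)+E_j\epsilon_j,\qquad E_j=\operatorname{diag}(e_{1j},\dots,e_{dj}),\quad 0\le e_{ij}\le1. \tag{1}
$$
The errors $b,\zeta_j,\epsilon_j$ are centered Gaussians with covariances $T_D\succeq0$, $\Sigma_D\succ0$ and $\Sigma\succ0$. They are independent of one another and of $x$. The AC knows the model, including the $E_j$, and sees only the reports. Taking $E_1=\dots=E_K$ gives the model of Anonymous (2026).

**Profiles and tiers.** The *profile* of attribute $i$ is $(e_{i1},\dots,e_{iK})$, and $\bar e_i$ is its mean. For a single profile we drop $i$ and put $f_j=1-e_j$. The symbols $\langle\cdot\rangle$, $\operatorname{var}$ and $\operatorname{cov}$ denote mean, variance and covariance over a uniformly chosen reviewer. A profile has *two tiers* if some reviewers, the *controls*, have input zero, and the others, the *editors*, share one positive input.

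### 2.1 Information available to the AC

**Lemma 2.1.** *The reports give the same posterior as one observation $\hat x\sim\mathcal N(x,\Omega)$, for some $\Omega\succ0$. If $E_j=e_jI$ and $w\in\mathbb R^K$ satisfies $\langle w\rangle=1$, then*
$$
K\Omega\ \preceq\ \langle w^2e^2\rangle\,\Sigma+K\langle wf\rangle^2\,T_D+\langle w^2f^2\rangle\,\Sigma_D . \tag{2}
$$
*The right side is $K$ times the error covariance of $\langle wY\rangle$. For $d=1$, some $w$ gives equality.*

The human-only panel has $\Omega_H=\Sigma/K$.

### 2.2 AC workload and safe panels

The AC can measure $a_\ell^\top x$ with precision $t_\ell$ at cost $c_\ell t_\ell$. The workload needed for mean-squared error $\varepsilon$ is
$$
W(\varepsilon;\Omega)=\inf_{t\ge0}\Big\{\sum_\ell c_\ell t_\ell:\ \theta^\top\Big(\Lambda^{-1}+\Omega^{-1}+\sum_\ell t_\ell a_\ell a_\ell^\top\Big)^{-1}\theta\le\varepsilon\Big\}.
$$
Call a panel *safe* if $W(\varepsilon;\Omega)\le W(\varepsilon;\Omega_H)$ for all $\theta$, all finite menus $(a_\ell)$, all positive costs and all $\varepsilon>0$.

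**Proposition 2.2** (Anonymous, 2026, Proposition 3.2)**.** *A panel is safe if and only if $\Omega\preceq\Omega_H$.*

The cited proof uses only that the two covariances are positive definite, so Lemma 2.1 makes it applicable here.

Put $M=\Sigma^{-1/2}(KT_D+\Sigma_D)\Sigma^{-1/2}$ and $r=\lambda_{\max}(M)$. Theorem 4.1 of the same paper states that $E_j\equiv eI$ is safe exactly when $e\ge e_H:=(r-1)_+/(r+1)$.

## 3 UNEQUAL INPUT REPAIRS THE PANEL WITH LESS JUDGMENT

We begin with one attribute. Assume $\gamma:=\Sigma_D/\Sigma<1$, which holds whenever a draft is more accurate than a human report. Define
$$
s=\sqrt{1+\frac1\gamma},\qquad G=\frac{(2+s)^2}{4(1+s)},\qquad e^\circ(\bar e)=\bar e+\frac{1-\bar e}{2+s}. \tag{3}
$$

**Theorem 3.1.** *Let $d=1$ and $r>1$. Every safe profile satisfies*
$$
\bar e\ \ge\ e_*:=\frac{r-1}{r-1+2G}. \tag{4}
$$
*A profile with $\bar e=e_*$ is safe if and only if all its nonzero entries equal $e^\circ(e_*)$.*

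Replacing $G$ by 1 in Equation (4) recovers $e_H$. In fact $G>1.2$ always, and $G\sim1/(4\sqrt\gamma)$ as $\gamma\to0$. The more closely the drafts agree with one another, the better a control reveals the draft component of an editor's report. Since $e_*<e^\circ(e_*)<1$, a panel attaining the bound contains a control and contains no human-only reviewer.

The proof rests on one identity. Normalize $\Sigma=1$, let $\mathcal V(w)$ be the right side of Equation (2), and put $\eta=\langle we\rangle$ and $\beta=2/(1+s)$. For $\bar e>0$,
$$
\mathcal V(w)=\eta^2+r(1-\eta)^2+\beta\eta\Big(\frac{\eta}{\bar e}-1\Big)+\beta\Big\langle e\Big(w-\frac\eta{\bar e}\Big)^2\Big\rangle+\gamma\operatorname{var}\big(w(se-1)\big). \tag{5}
$$
The first two terms describe an equal-input panel at level $\eta$. The third is the price of raising the weight on human judgment from $\bar e$, which the reviewers supplied, to $\eta$, which the AC uses. The last two are nonnegative, and making both vanish forces the two tiers.

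The construction does not need $d=1$. For arbitrary covariances with $\Sigma_D\prec\Sigma$, set $\gamma=\lambda_{\max}(\Sigma^{-1/2}\Sigma_D\Sigma^{-1/2})$. The same two-tier profile, used on every attribute, is then safe (Lemma B.1).

**Shared error across attributes.** Optimality extends to shared errors with any correlation across attributes. Suppose $\Sigma$ and $\Sigma_D$ are diagonal, with $\gamma_i=(\Sigma_D)_{ii}/\Sigma_{ii}<1$. Fix averages $\bar e_i\in[0,1)$, define $G_i$ and $e_i^\circ$ by Equation (3), and let $N_i=K\bar e_i/e_i^\circ$. Consider the condition
$$
M-I\ \preceq\ \operatorname{diag}\Big(\frac{2G_i\,\bar e_i}{1-\bar e_i}\Big). \tag{6}
$$

**Theorem 3.2.** *For every $T_D\succeq0$:*

*(a) Every safe panel with these averages satisfies Equation (6).*

*(b) If all $N_i$ are integers, the panel with $N_i$ editors at level $e_i^\circ$ and $K-N_i$ controls on each attribute $i$ is safe if and only if Equation (6) holds.*

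*(c) The equal-input panel is safe if and only if Equation (6) holds with every $G_i$ replaced by 1.*

The panel in (b) does not depend on $T_D$. It withstands every shared error that any panel with the same averages withstands. The controls may also differ between attributes, so the editing can be spread over all reviewers.

**Panels of any size.** The next result handles noninteger $N_i$.

**Proposition 3.3.** *In the setting of Theorem 3.2:*

*(a) Let $k\ge1$ be an integer with $k\le N_i\le K-k$ whenever $N_i$ is not an integer. Dividing each attribute's input equally among $\lceil N_i\rceil$ editors is safe if Equation (6) holds with $G_i/(1+2/k^2)$ in place of $G_i$.*

*(b) For every $K$, each profile of a safe panel minimizing $\sum_i\bar e_i$ has at most one entry strictly between zero and its largest entry.*

Thus rounding costs only a second-order term, and an exact optimum has at most one reviewer between the tiers.

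## 4 TOLERABLE RELIANCE GROWS FASTER THAN DRAFT PRECISION

A venue may know how accurate drafts are without knowing how much of their error is shared. For $1\le m<K$, call a panel *$m$-safe* if it is safe for all covariances, diagonal or not, with
$$
T_D+\Sigma_D\preceq\Sigma/m .
$$
One draft is then at least as accurate as the mean of $m$ human reports. For $m\ge K$, no human input would be needed.

The *reliance* of a profile is $\sum_j(1-e_j)=K(1-\bar e)$. Let $S(K,m)$ be its supremum over the profiles of $m$-safe panels. The supremum of $r$ over this class is $K/m$. Equal input therefore requires $e\ge(K-m)/(K+m)$ and permits reliance only $2Km/(K+m)<2m$.

**Theorem 4.1.** *Let $\nu=K/m-1$.*

*(a) Every profile of an $m$-safe panel has $\bar e\ge1/(1+\omega_*)$, where*
$$
\omega_*=\frac{9+3\sqrt{3(K-1)/\nu}}{4\nu}. \tag{7}
$$

*(b) For an integer $1\le n\le m$, put $\lambda=n/(K-n)$ and*
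$$
\omega_n=\lambda+\frac{\big(1+\sqrt{1-\nu\lambda}\big)\big(1+\sqrt{(K-1)\lambda}\big)}{\nu}. \tag{8}
$$
*The two-tier panel $E_j=e_jI$ with $n$ controls and $\bar e=1/(1+\omega_n)$ is $m$-safe. If $n=3Km/(4K-m)$, then $\omega_n=\omega_*$ and this panel is optimal.*

*(c) As $m\to\infty$, uniformly over $K>m$,*
$$
S(K,m)=(1+o(1))\left(\frac1K+\frac{4}{3\sqrt3\,m^{3/2}}\right)^{-1}. \tag{9}
$$

Average input can therefore tend to zero once $m/K^{2/3}\to\infty$, while equal input requires $m/K\to1$. The estimator that certifies (b) does not use the covariances.

The exponent has a simple interpretation. In a large panel, the AC can tolerate a net draft weight of order $m$. With $n$ controls, the AC can cancel about $\sqrt n$ times that much before the controls' own noise becomes as costly. Each control displaces a human assessment, which limits $n$ to $m$. The best balance is $n\approx3m/4$.

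The advantage does not depend on adding up weights. For fixed $m>1$ and large $K$, every reviewer in (b), including each editor, supplies less input than the equal-input threshold (Appendix C.2).

**Drafts that are merely as good as humans.** For $m=1$ the integer problem has an exact solution.

**Theorem 4.2.** *For $K\ge3$, the least average input of a $1$-safe panel is $(K-1)/(K+2)$, so $S(K,1)=3K/(K+2)$. Up to relabeling, the only optimal profile has one control and $K-1$ editors at level $K/(K+2)$.*

**What does the gain require?** It needs subtraction, reports that are nearly unedited, and partial editing. Removing any one of these restores a linear bound.

**Proposition 4.3.** *Let $d=1$ and consider an $m$-safe profile.*

*(a) If, in every instance of the class, some average of the reports with nonnegative weights has error variance at most $\Omega_H$, then reliance is at most $9m/4$.*

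*(b) If every $e_j\ge\delta>0$, then reliance is at most $(1+1/\delta)m$.*

*(c) If every $e_j\in\{0,1\}$, then reliance is at most $m$.*

## 5 WORKED INSTANCES

**Known covariances.** The example in Section 1 has $r=19/9$, $s=8$ and $G=25/9$. Hence $e_*=1/6$ and $e^\circ=1/4$. By Theorem 3.1, $(0,\frac14,\frac14)$ is the unique optimum up to relabeling.

In the two-attribute instance of Anonymous (2026), the costly attribute has $r=11/9$ and $\gamma=2/9$, and the equal repair uses total input $0.3$. By Lemma B.1, a single editor at $3/13\approx0.231$ suffices. Theorem 3.1 rules out any total below $0.218$.

**Unknown covariances.** Table 1 lists exact optima. The first row follows from Theorem 4.2 and the others from Theorem 4.1.

Table 1: **Least total human input of an $m$-safe panel.**

| $K$ | $m$ | Total under equal input | Optimal total | Optimal profile |
|---|---|---|---|---|
| 3 | 1 | 3/2 | 6/5 | $(0,\frac35,\frac35)$ |
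| 3 | 6/5 | 9/7 | 6/7 | $(0,\frac37,\frac37)$ |
| 3 | 24/11 | 9/19 | 1/5 | $(0,0,\frac15)$ |
| 10 | 40/7 | 30/11 | 1 | five at $0$, five at $\frac15$ |

## 6 CONCLUSION

The human input needed to protect the AC depends on how it is divided. Leaving some drafts unedited lets the AC separate shared error from human judgment in the remaining reports, and we have determined the limits of this gain.

Three limitations remain. First, input is a weight in the report, as in the original model. Editors still form independent assessments, so our results concern tolerable reliance on AI and do not measure hours saved. Second, the AC must know each weight, and the number of reports is fixed. Third, for known but nondiagonal $\Sigma$ or $\Sigma_D$, we give a safe design without proving it optimal for the particular instance.

## REFERENCES

Anastasios N. Angelopoulos, Stephen Bates, Clara Fannjiang, Michael I. Jordan, and Tijana Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

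Anonymous. Better reviews, busier area chairs: Why a little human judgment matters in AI-assisted review. *arXiv:2612.31382*, 2026.

Robert T. Clemen and Robert L. Winkler. Limits for the precision and value of information from dependent sources. *Operations Research*, 33(2):427–442, 1985.

Clintin P. Davis-Stober, David V. Budescu, Stephen B. Broomell, and Jason Dana. The composition of optimally wise crowds. *Decision Analysis*, 12(3):130–143, 2015.

Gustav Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23(2):255–262, 1952.

Joshua S. Gans. Designing AI-augmented peer review. NBER Working Paper 35688, 2026.

Seungone Kim et al. On the limits and opportunities of AI reviewers: Reviewing the reviews of Nature-family papers with 45 expert scientists. *arXiv:2605.20668*, 2026.

Guneet Kohli. Nine judges, two effective votes: Correlated errors undermine LLM evaluation panels. *arXiv:2605.29800*, 2026.

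P. J. Lamberson and Scott E. Page. Optimal forecasting groups. *Management Science*, 58(4):805–810, 2012.

Asa B. Palley and Jack B. Soll. Extracting the wisdom of crowds when information is shared. *Management Science*, 65(5):2291–2309, 2019.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

Lezhi Tan, Naomi Sagan, Lihua Lei, and José Blanchet. When should humans step in? Optimal human dispatching in AI-assisted decisions. *arXiv:2603.13688*, 2026.

Robert L. Winkler. Combining probability distributions from dependent information sources. *Management Science*, 27(4):479–488, 1981.

## A PROOFS FOR SECTION 2

*Proof of Lemma 2.1.* Stack the reports as $Y=Ax+\xi$, where $A$ consists of $K$ identity blocks. The covariance $C$ of $\xi$ dominates the block-diagonal matrix with blocks $(I-E_j)\Sigma_D(I-E_j)+E_j\Sigma E_j\succ0$, so $C\succ0$. Put $\Omega=(A^\top C^{-1}A)^{-1}$ and $\hat x=\Omega A^\top C^{-1}Y$. As a function of $x$, the likelihood is proportional to $\exp\{-\frac12(\hat x-x)^\top\Omega^{-1}(\hat x-x)\}$. This proves the first claim.

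By the Gauss–Markov theorem, every unbiased linear estimator has error covariance at least $\Omega$. The estimator $\langle wY\rangle$ has error $\langle we\,\epsilon\rangle+\langle wf\rangle b+\langle wf\zeta\rangle$, which gives Equation (2). For $d=1$, $\hat x$ itself has this form. □

## B PROOFS FOR SECTION 3

### B.1 Preliminaries

Throughout the appendices, $h_j=w_je_j$, $p_j=w_jf_j$ and $\omega=1/\bar e-1$. In scalar instances we take $\Sigma=1$.

**Lemma B.1** (Two-tier panels)**.** *Let $E_j=e_jI$ have $n$ controls and $K-n$ editors at a level in $(0,1)$, where $1\le n<K$. Put $\lambda=n/(K-n)$. For $y>0$ and $V=\omega-\lambda-y$,*
$$
K(1+y)^2\,\Omega\ \preceq\ (1+\lambda)\Sigma+y^2(KT_D+\Sigma_D)+\frac{V^2}{\lambda}\Sigma_D. \tag{10}
$$
*If $\Sigma_D\preceq\gamma\Sigma$ with $\gamma<1$, the panel is safe whenever*
$$
r-1\ \le\ Q:=\frac{(1-\gamma)\lambda+2\gamma(\omega-\lambda)}{\lambda^2+\gamma(\omega-\lambda)^2}. \tag{11}
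$$
*If $\vartheta:=(2+s)\lambda/\omega\le1$, then $Q\ge\frac{2G}{\omega}\big(1+\frac{(1-\vartheta)^2}{2\vartheta}\big)^{-1}$.*

*Proof.* Editors form a fraction $1/(1+\lambda)$ of the panel and have level $(1+\lambda)/(1+\omega)$. Set $(1+y)w_j=1+\omega$ for editors and $(1+y)w_j=y-V/\lambda$ for controls. Then $(1+y)h$ has mean 1 and second moment $1+\lambda$. Also, $(1+y)p$ equals $y+V$ on editors and $y-V/\lambda$ on controls, so it has mean $y$ and variance $V^2/\lambda$. Thus $\langle w\rangle=1$, and Equation (2) gives Equation (10).

It follows that the panel is safe if $\lambda+(r-1)y^2+\gamma V^2/\lambda\le2y$. Put $B=\omega-\lambda>0$ and take $y=(\lambda^2+\gamma B^2)/(\lambda+\gamma B)$. The condition becomes
$$
\lambda(r-1)\le\frac{(\lambda+\gamma B)^2}{\lambda^2+\gamma B^2}-\gamma=\lambda Q .
$$

Finally, with $u=\lambda/\omega$ and $1/\gamma=s^2-1$,
$$
\frac1{\omega Q}=\frac{s^2u^2-2u+1}{2+(s^2-4)u}=\frac1{2G}+\frac{s^2\big(u-\frac1{2+s}\big)^2}{2+(s^2-4)u}.
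$$
Substituting $u=\vartheta/(2+s)$ gives
$$
\frac{2G}{\omega Q}=1+\frac{s^2(1-\vartheta)^2}{2(1+s)(2-2\vartheta+s\vartheta)}\le1+\frac{(1-\vartheta)^2}{2\vartheta}.\qquad\square
$$

### B.2 Proof of Theorem 3.1

*Step 1: the identity.* Since $\langle p\rangle=1-\eta$ and $r=KT_D+\gamma$,
$$
\mathcal V(w)=\eta^2+r(1-\eta)^2+\operatorname{var}h+\gamma\operatorname{var}p .
$$
Expanding with $\gamma=1/(s^2-1)$ shows that, for all real $u,u'$,
$$
u^2+\gamma u'^2=\beta u(u+u')+\gamma\big((s-1)u-u'\big)^2 .
$$
Apply this to the centered versions of $h$ and $p$. As $h+p=w$ and $(s-1)h-p=w(se-1)$, we get
$$
\operatorname{var}h+\gamma\operatorname{var}p=\beta\operatorname{cov}(h,w)+\gamma\operatorname{var}\big(w(se-1)\big).
$$
Moreover,
$$
\operatorname{cov}(h,w)=\langle ew^2\rangle-\eta=\eta^2/\bar e-\eta+\langle e(w-\eta/\bar e)^2\rangle .
$$
This proves Equation (5).

*Step 2: the bound.* A safe profile has some $w$ with $\mathcal V(w)\le1$. Here $\eta\ne0$, since otherwise $\mathcal V(w)\ge r>1$. In particular $\bar e>0$. Let $y=1/\eta-1$, and let $R\ge0$ be the sum of the last two terms of Equation (5). Using $(2+\beta)^2=8G\beta$,
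$$
\begin{aligned}
0\ge\frac{\mathcal V(w)-1}{\eta^2}&=(r-1)y^2-(2+\beta)y+\beta\omega+\frac R{\eta^2}\\
&=\beta\Big(\omega-\frac{2G}{r-1}\Big)+(r-1)\Big(y-\frac{2+\beta}{2(r-1)}\Big)^2+\frac R{\eta^2}.
\end{aligned}
$$
Hence $\omega\le2G/(r-1)$, which is Equation (4).

*Step 3: equality.* If $\bar e=e_*$, the last display forces $R=0$ and $y=2\omega/(2+s)$. So $w(se-1)$ is constant and equals its mean $s\eta-1$, and $w_j=\eta/\bar e$ whenever $e_j>0$. For such $j$,
$$
e_j=\bar e+\frac{\bar e(\omega-y)}s=\bar e+\frac{\bar e\,\omega}{2+s}=e^\circ(\bar e).
$$
Conversely, a profile with mean $e_*$ and all nonzero entries equal to $e^\circ(e_*)$ has $\lambda=e^\circ/e_*-1=\omega/(2+s)$. Lemma B.1 applies with $\vartheta=1$ and shows that it is safe. □

### B.3 Proof of Theorem 3.2

Rescale the attributes so that $\Sigma=I$. For a profile and $\gamma\in(0,1)$, let $v(u)=u^2+\gamma(1-u)^2$ and
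$$
\Delta=\max_{a\in\mathbb R}\Big\{(1-a)^2-\Big\langle\frac{(e-a)^2}{v(e)}\Big\rangle\Big\}. \tag{12}
$$
Since $v<1$ on $[0,1)$, the expression in braces is a strictly concave quadratic unless all $e_j=1$. In that case it vanishes identically. Write $v_i$ and $\Delta_i$ for these quantities on attribute $i$.

**Lemma B.2.** *Let $T_D=LL^\top$. The panel is safe if and only if*
$$
K\,L^\top\operatorname{diag}(\Delta_i)\,L\preceq I. \tag{13}
$$

*Proof.* Write $b=-Lz$ with $z$ standard Gaussian. Integrating $z$ out of the likelihood gives the Schur complement formula
$$
u^\top\Omega^{-1}u=\min_z\Big\{\|z\|^2+\sum_{i,j}\frac{\big(u_i-(1-e_{ij})(Lz)_i\big)^2}{v_i(e_{ij})}\Big\}.
$$
Safety means $\Omega^{-1}\succeq KI$. Equivalently, for all $u$ and $z$,
$$
K\sum_i\Big[u_i^2-\frac1K\sum_j\frac{\big(u_i-(1-e_{ij})(Lz)_i\big)^2}{v_i(e_{ij})}\Big]\le\|z\|^2 .
$$
The maximum of the $i$th bracket over $u_i$ is $\Delta_i(Lz)_i^2$. For $(Lz)_i\ne0$ this follows by substituting $u_i=(1-a)(Lz)_i$. For $(Lz)_i=0$ it follows from $v_i\le1$. This gives Equation (13). □

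*Proof of Theorem 3.2.* In one dimension, Equation (13) reads $KT_D\Delta\le1$. By Theorem 3.1, a fixed profile with $\bar e<1$ is unsafe for large $T_D$, so its $\Delta$ is positive. Equation (13) is therefore equivalent to $KT_D\preceq\operatorname{diag}(1/\Delta_i)$, that is,
$$
M-I\preceq\operatorname{diag}(\chi_i),\qquad\chi_i:=1/\Delta_i+\gamma_i-1 . \tag{14}
$$
The case $d=1$ identifies $\chi_i$ as the largest $r-1$ at which profile $i$ is safe in the scalar model with parameter $\gamma_i$.

Theorem 3.1 gives $\chi_i\le2G_i\bar e_i/(1-\bar e_i)$, the bound being trivial if $\chi_i\le0$. This proves (a). A constant profile is safe exactly when $\bar e_i\ge e_H$, so it has $\chi_i=2\bar e_i/(1-\bar e_i)$. This proves (c). The profiles in (b) attain the upper bound on $\chi_i$, by Theorem 3.1 when $\bar e_i>0$ and by the constant case when $\bar e_i=0$. This proves (b). □

### B.4 Proof of Proposition 3.3

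**Part (a).** Consider an attribute with noninteger $N=N_i$, and put $N'=\lceil N\rceil$. Both numbers lie in $[k,K-k]$. The rounded profile has $\lambda=(K-N')/N'$, while $\omega/(2+s)=(K-N)/N$. Hence $0<\vartheta\le1$ and
$$
\frac{(1-\vartheta)^2}{\vartheta}=\frac{K^2(N'-N)^2}{N(K-N)\,N'(K-N')}\le\frac4{k^2}.
$$
Lemma B.1 gives $\chi_i\ge2G_i/(\omega(1+2/k^2))$. Now apply Equation (14).

**Part (b).** Fix an attribute of an optimal panel. We may assume its profile is not constant. No profile with the same or a smaller mean has a strictly smaller $\Delta$. Otherwise we could substitute it, lowering a positive entry slightly if the means were equal, and obtain a cheaper panel satisfying Equation (13).

*Optimality conditions.* The maximizer in Equation (12) satisfies $1-a=\langle f/v\rangle/(\langle1/v\rangle-1)>0$. Fix this $a$ and set $g(u)=(u-a)^2/v(u)$. The value $\Delta$ is a smooth function of the three averages $\langle1/v\rangle$, $\langle e/v\rangle$ and $\langle e^2/v\rangle$. By the envelope theorem, its change is minus the change in $\langle g(e)\rangle$, up to second order in these averages. Therefore:

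1. If $e_j>0$, then $g'(e_j)\ge0$. Otherwise, lower $e_j$.
2. If $e_j>0$ and $e_l<1$, then $g'(e_l)\le g'(e_j)$. Otherwise, move input from $j$ to $l$.
3. If $e_j=e_l\in(0,1)$ with $j\ne l$, then $g''(e_j)\le0$. Indeed, changing these entries by $+\xi$ and $-\xi$ changes the three averages by $O(\xi^2)$, and hence changes $\Delta$ by $-g''(e_j)\xi^2/K+O(\xi^4)$.

*Shape of $g$.* We have
$$
g'(u)=\frac{2(u-a)\big(au+\gamma(1-a)(1-u)\big)}{v(u)^2}.
$$
On $(0,1)$, the second affine factor is positive if $a\ge0$, and the first is positive if $a<0$. So $J=\{u\in(0,1]:g'(u)\ge0\}$ is an interval, with $g'>0$ in its interior. It contains its left endpoint only if that endpoint is $a>0$, and $g''(a)=2/v(a)>0$.

Substitute $u=(\gamma+\sqrt\gamma\tan\phi)/(1+\gamma)$. Then $v$ is proportional to $\sec^2\phi$, so $g$ is proportional to $\sin^2(\phi-\phi_0)$ for a constant $\phi_0$. Thus $g'(u)$ is a positive multiple of $\sin(2\phi-2\phi_0)\cos^2\phi$. In the interior of $J$, its logarithm has strictly negative second derivative in $\phi$. Consequently there is $u_0$ such that $g''>0$ on $J\cap(0,u_0)$ and $g'$ is strictly decreasing on $J\cap[u_0,1]$.

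*Conclusion.* By conditions 1 and 2, every entry strictly between zero and the largest entry lies in $J\cap(0,u_0)$. Two such entries would have the same $g'$ by condition 2, so they would be equal. That contradicts condition 3. □

## C PROOFS FOR SECTION 4

### C.1 Preliminaries

When all three covariances are multiples of $I$, the likelihood factors across attributes. Each profile of an $m$-safe panel is therefore $m$-safe in one dimension, and lower bounds on input need only be proved there.

**Lemma C.1.** *If a scalar profile is $m$-safe, some $w$ with $\langle w\rangle=1$ satisfies*
$$
\langle h^2\rangle+\frac1m\max\big\{K\langle p\rangle^2,\ \langle p^2\rangle\big\}\le1 . \tag{15}
$$

*Proof.* For $\gamma\in[0,1/m]$, let
$$
F(w,\gamma)=\langle h^2\rangle+K(1/m-\gamma)\langle p\rangle^2+\gamma\langle p^2\rangle .
$$
By Lemma 2.1, $\inf_wF(w,\gamma)\le1$ for $\gamma>0$. This infimum is finite and concave in $\gamma$, so the bound also holds at $0$.

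Sion's (1958) theorem gives $\inf_w\sup_\gamma F=\sup_\gamma\inf_wF$ for a continuous convex–concave function on a product of convex sets, one of which is compact. It applies here, and $\sup_\gamma F$ is the left side of Equation (15). That expression is coercive in $w$, so its infimum is attained. □

### C.2 Proof of Theorem 4.1

**Part (a).** Choose $s=1+\sqrt{3(K-1)/\nu}$ and $\gamma=1/(s^2-1)$. Since $(K-1)/\nu\ge m$, we have $\gamma<1/m$. The scalar instance $\Sigma_D=\gamma$, $T_D=1/m-\gamma$ therefore belongs to the class. It has
$$
r-1=\nu-(K-1)\gamma=\nu\Big(1-\frac{s-1}{3(s+1)}\Big)=\frac{2\nu(2+s)}{3(1+s)}>0 .
$$
Theorem 3.1 gives $\omega\le2G/(r-1)=3(2+s)/(4\nu)=\omega_*$.

**Part (b).** Since $n\le m$, we have $\nu\lambda\le n/m\le1$. Since $\omega_n>\lambda$, the editors' level lies in $(0,1)$. Take $y=(1+\sqrt{1-\nu\lambda})/\nu$, so that $\lambda+\nu y^2=2y$. Then $V=\omega_n-\lambda-y=y\sqrt{(K-1)\lambda}$, and Equation (10) gives
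$$
K(1+y)^2\Omega\preceq(1+\lambda)\Sigma+Ky^2(T_D+\Sigma_D)\preceq\big(1+\lambda+(1+\nu)y^2\big)\Sigma=(1+y)^2\Sigma .
$$
So the panel is $m$-safe. The choice $n=3Km/(4K-m)$ is less than $m$ and corresponds to $\lambda=3/(4\nu)$, at which Equation (8) equals Equation (7).

**Part (c).** Let $C_0=3\sqrt3/4$. The reciprocal of a profile's reliance is $1/K+1/(K\omega)$. Hence
$$
\frac1K+\frac1{K\omega_*}\le\frac1{S(K,m)}\le\frac1K+\frac1{K\omega_n}.
$$
Take $n=\lfloor3m/4\rfloor$. The inequalities $K/\nu\ge m$, $\nu\lambda\le n/m$ and $(K-1)\lambda\ge n$ give
$$
K\omega_n\ge m\sqrt n\,\big(1+\sqrt{1-n/m}\big)=(C_0+o(1))m^{3/2},
$$
uniformly in $K$.

For the other direction, if $K\ge m^{5/4}$, then Equation (7) gives $K\omega_*=(C_0+o(1))m^{3/2}$ uniformly. If $K<m^{5/4}$, then $m^{-3/2}\le m^{-1/4}/K$, and the bound $1/S\ge1/K$ suffices. This proves Equation (9). □

**Input of each editor.** An editor in (b) has $(1-e)/e=(\omega_n-\lambda)/(1+\lambda)$, while the equal-input threshold has $(1-e)/e=2/\nu$. As $K\to\infty$, the ratio of these quantities tends to $\frac12(1+\sqrt{1-n/m})(1+\sqrt n)$, which exceeds 1 for $m>1$.

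### C.3 Proof of Proposition 4.3

**Part (a).** Let $T_D\uparrow1/m$ with $\Sigma_D=1/m-T_D$. Nonnegative weights with mean one form a compact set, so some such $w$ satisfies
$$
\langle h^2\rangle+(1+\nu)(1-\eta)^2\le1 .
$$
This forces $0<\eta\le1$. Hölder's inequality gives $\eta^3\le\langle w\rangle\langle e\rangle\langle w^2e^2\rangle=\bar e\langle h^2\rangle$. With $y=1/\eta-1\ge0$, the two inequalities yield $1+\omega\le(1+y)(1+2y-\nu y^2)$. Therefore
$$
\omega\le(3y-\nu y^2)+y^2(2-\nu y)\le\frac9{4\nu}+\frac{32}{27\nu^2}. \tag{16}
$$
Reliance equals $m(1+\nu)\omega/(1+\omega)$, which is at most $9m/4$ exactly when $(\nu-\frac54)\omega\le\frac94$. This is immediate for $\nu\le\frac54$. For larger $\nu$ it follows from Equation (16) and $\frac{32}{27}<\frac{45}{16}$.

**Part (b).** Take $a=\delta/(1+\delta)$ in Equation (12) and use $v(e)\ge e^2$. For every $\gamma$,
$$
K\Delta\ge\sum_ja\Big(\frac1{e_j}-1\Big)\Big(2-a-\frac a{e_j}\Big)\ge a\sum_jf_j .
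$$
Safety requires $KT_D\Delta\le1$. Letting $T_D\uparrow1/m$ gives $\sum_jf_j\le m/a$.

**Part (c).** Taking $a=0$ in Equation (12) gives $K\Delta\ge\sum_jf_j$. Conclude as in (b). □

### C.4 Proof of Theorem 4.2

The stated profile is $1$-safe by Theorem 4.1(b) with $m=n=1$, where $\nu=K-1$ and $\omega_1=3/\nu$.

Take any $1$-safe scalar profile, and let $w$ be given by Lemma C.1. If all $w_j>0$, the hypothesis of Proposition 4.3(a) holds. Equation (16) and $\nu\ge2$ then give $\omega<3/\nu$, so the profile uses strictly more input.

Otherwise, relabel so that $w_1\le0$, and put $P=\sum_jp_j$. Equation (15) reads
$$
\sum_jh_j^2+\max\Big\{P^2,\sum_jp_j^2\Big\}\le K .
$$
Since $h_1\le0$, the Cauchy–Schwarz inequality gives
$$
K=\sum_jh_j+P\le\sum_{j\ge2}h_j+P\le\Big(K\Big(\sum_{j\ge2}h_j^2+P^2\Big)\Big)^{1/2}\le K .
$$
Equality holds throughout. Hence $h_1=0$, $h_2=\dots=h_K=P=1$, and $\sum_jp_j^2\le1$. For $j\ge2$ it follows that $p_j\ge0$ and $e_j=1/(1+p_j)$.

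Put $Z=\sum_{j\ge2}p_j$, so that $p_1=1-Z$. Then $(1-Z)^2+Z^2/(K-1)\le1$, which gives $Z\le2(K-1)/K$. By Jensen's inequality,
$$
\sum_je_j\ \ge\ e_1+\frac{K-1}{1+Z/(K-1)}\ \ge\ \frac{K(K-1)}{K+2}.
$$
Equality requires $e_1=0$ and $p_j=2/K$ for all $j\ge2$, which is the stated profile. □
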